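# Uniform and stable tensor recovery via multiscale rank-one projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank tensor of order $d$ in the Tucker, tensor train or hierarchical Tucker format is described by $D$ parameters, with $D$ linear in the side length $p$. Under the Gaussian ensemble, however, polynomial-time recovery is believed to require about $p^{d/2}$ measurements. We show that a different design closes this gap up to the logarithm of the rank. For any fixed tree format with ranks at most $r$, we construct a random nonadaptive design with $O(D\log 2r)$ measurements and a polynomial-time estimator which, with high probability, recovers all tensors of the format simultaneously. The estimator is stable under arbitrary noise and needs no assumption on incoherence or condition numbers.

Under Gaussian noise and with $n\gtrsim D\log 2r$ observations, the squared Frobenius error is $O(\sigma^2D\log(2r)/n)$ at every signal strength. This is within a factor $O(\log 2r)$ of the minimax rate whenever the ranks are attainable. For tensor trains and binary hierarchical formats, the constants, storage and running time are also polynomial in $d$. The design consists of rank-one projections of matricizations, sketched at several widths, and one linear sketch of the whole tensor. Its measurements are not outer products of $d$ vectors.

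## 1. Introduction

Low-rank tensors are used in neuroimaging regression [26], in high-dimensional numerical analysis [11, 17] and, as matrix product states, in quantum physics. In such problems the ambient dimension is far too large to be measured in full. One observes instead
$$y=\mathcal X(A)+\sigma w+z,\tag{1.1}$$
where $A\in\mathbb R^{p_1\times\cdots\times p_d}$ is unknown, $\mathcal X$ is a linear map into $\mathbb R^n$, $w$ is a standard Gaussian vector independent of $\mathcal X$, and $z$ is an arbitrary perturbation.

For matrices this problem is well understood. Cai and Zhang [4] showed that $O(r(p_1+p_2))$ Gaussian rank-one projections (ROP) $\beta^\top A\gamma$ suffice, and that such a design takes much less storage than the Gaussian ensemble of [5]. Their guarantee has four features. The number of measurements is proportional to the number of parameters. One draw of the design works for all rank-$r$ matrices, however spiked. The recovery is stable, and it takes polynomial time.

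For $d\ge3$ these features have been obtained only separately. Let all sides equal $p$ and all ranks equal $r$. The Gaussian ensemble has a restricted isometry property on low-rank tensors with a number of measurements linear in $p$ (Rauhut, Schneider and Stojanac [18]). The accompanying algorithm, however, is analyzed under an unverified assumption on its truncation step. Convex recovery through a balanced matricization uses order $r^{\lfloor d/2\rfloor}p^{\lceil d/2\rceil}$ measurements in the Tucker format [16]. Nonconvex methods with spectral initialization use at least order $p^{d/2}$, along with conditions on the singular values [12, 14]. Luo and Zhang [14] give evidence from low-degree polynomials that this exponent cannot be improved for the Gaussian ensemble.

Structured designs avoid the exponent $d/2$, but give up another feature. Sketching and contraction methods [13, 19, 20] work for a tensor fixed before the design is drawn, and the Cross scheme [24] needs a rank condition on the observed part. Forbes and Shpilka [8] recover all tensors of CP rank $r$ from roughly $dp\,r^{O(\log d)}$ noiseless measurements by an algebraic method. They leave stability open.

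In this paper we introduce a *multiscale ROP* design that has all four features, except for a factor $\log 2r$ in the number of measurements and its square root in the sensitivity to noise. It applies to every tree format. For fixed $d$, the numbers of measurements are as follows.

| Class | Parameters | Measurements |
|---|---|---|
| Tucker rank $r$ | $O(pr+r^d)$ | $O((pr+r^d)\log 2r)$ |
| Hierarchical Tucker rank $r$ | $O(pr+r^3)$ | $O((pr+r^3)\log 2r)$ |
| Tensor train rank $r$ | $O(pr^2)$ | $O(pr^2\log 2r)$ |
| CP rank $r\le\sqrt p$ | $O(pr)$ | $O(pr\log 2r)$ |

In the last three rows the hidden constants, the storage and the running time are polynomial in $d$. For fixed order and rank, $O(p)$ measurements suffice and the minimax rate is attained. To our knowledge, no earlier uniform, stable and polynomial-time method comes within logarithmic factors of the parameter count for $d\ge3$.

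The main task is to find the principal subspace of a matricization with very many columns. One can first shrink the matricization by a sketch and then apply ROP. A sketch that is injective on the whole class needs width of order $D$, and rank-$r$ recovery then costs order $rD$. We use instead sketches of width about $D/m$, for $m=1,2,4,\ldots$ up to order $r$, and look for only $m$ singular vectors at level $m$. Each level costs $O(D)$ measurements. The narrow sketches fail on some tensors, by annihilating some singular directions and inflating others. We show that if $j_m$ directions are damaged at level $m$, then $\sum_m j_m/m$ is small, uniformly over the class. The estimator of [4], in penalized form, removes the inflated directions, and the same weighted sum bounds the energy that is lost.

Section 2 describes the design and the estimator and states the recovery theorem. Section 3 gives upper and lower bounds under Gaussian noise and treats approximately low-rank tensors. Section 4 discusses related techniques and limitations. All proofs are in Section 5.

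## 2. Tensor recovery under the multiscale ROP model

We begin with notation. The singular values of a matrix $X$ are $s_1(X)\ge s_2(X)\ge\cdots$. Its spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$, and its column space is $\operatorname{col}X$. As in [4], $X_{\max(m)}$ is a best rank-$m$ approximation and $X_{-\max(m)}=X-X_{\max(m)}$. The orthogonal projection onto $V$ is $P_V$. The letters $C,c$ denote positive universal constants. Running times count real arithmetic operations, with the singular value decomposition treated as a polynomial-time primitive.

### 2.1. Tree formats

Let $T$ be a rooted tree whose leaves are the modes $1,\ldots,d$, with all $p_j\ge2$. It has $L\ge2$ internal nodes, each with at most $\Delta$ children, and its root $o$ has at least two children. A node is *inner* if it is neither a leaf nor the root. The matricization $A_{(t)}$ has its rows indexed by the modes below $t$ and its columns by the other modes.

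A rank vector $\mathbf r=(r_t)$ consists of positive integers, with $r_j=p_j$ at the leaves and $r_o=1$. Define
$$\mathcal T(\mathbf r)=\{A:\operatorname{rank}A_{(t)}\le r_t\text{ for all }t\},\qquad D=D(\mathbf r)=\sum_{t\text{ internal}}r_t\prod_{c\text{ child of }t}r_c .$$
Let $r$ be the largest rank at an inner node. Differences of elements of $\mathcal T(\mathbf r)$ lie in $\mathcal T(2\mathbf r)$, where only the inner ranks are doubled.

A *network* is given by cores $K_t\in\mathbb R^{(\prod_c r_c)\times r_t}$ through the recursion
$$W_j=I_{p_j}\ \text{ at the leaves},\qquad W_t=\Big(\bigotimes_cW_c\Big)K_t .\tag{2.1}$$
Here and below $c$ runs over the children of the node. Since $\operatorname{col}A_{(t)}\subset\bigotimes_c\operatorname{col}A_{(c)}$, the class $\mathcal T(\mathbf r)$ is exactly the set of tensors $W_o$ [11]. It is therefore the image of $\mathbb R^D$ under a polynomial map of degree $L$.

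A family of subspaces $(Z_t)$, indexed by the nodes other than the root, is *$\mathbf r$-nested* if $Z_j=\mathbb R^{p_j}$ at the leaves and otherwise
$$Z_t\subset Z_t^+:=\bigotimes_cZ_c,\qquad\dim Z_t\le r_t .$$
The space $Z_o^+$ is defined by the same product.

With sides $p$ and inner ranks $r$, the usual formats are these.

- *Tucker.* The root has $d$ children, each with one leaf. Here $L=d+1$, $\Delta=d$ and $D=dpr+r^d$.
- *Hierarchical Tucker.* The root of the Tucker tree is replaced by a binary tree. Here $L=2d-1$, $\Delta=2$ and $D\le d(pr+r^3)$.
- *Tensor train.* Node $t_1$ has the single child $1$, node $t_j$ has children $t_{j-1}$ and $j$, and $t_d=o$. Here $L=d$, $\Delta=2$ and $D\le dpr^2$.

An inner node $t$ splits $T$ into two rooted trees. The first is the subtree $T_t$ with root $t$. The second, $\bar T_t$, is the rest of $T$, rooted at the parent of $t$. We regard $r_u$ as attached to the edge above $u$, so both trees inherit ranks, and we give both new roots the rank $r_t$. The size of a core is the product of the ranks of its incident edges. Hence each of the two trees has at most $D$ parameters. Each also has at most $\Delta$ children per node.

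### 2.2. The design

Let $\kappa\ge2$, $C_1$ and $C_2$ be sufficiently large universal constants, chosen in this order. Put $\eta=1/(2000\kappa L)$. For inner $t$, let $m_t$ be the power of two in $[r_t/\eta^2,2r_t/\eta^2)$, and let $k_t=\lceil10/\eta^2\rceil r_t$. At the other nodes let $k_t=r_t$. The *levels* of $t$ are $m=1,2,4,\ldots,m_t$. Set $D'=D(\mathbf k)$ and
$$N=\text{the least power of two}\ \ge C_1L^8\log(2L)\,D',\qquad n_0=\lceil C_2L^4\log(2L)\rceil N .$$

**Definition 2.1 (Tree sketch).** Fix a rooted tree, a width $N$ and a set of levels. Put $E_j=I$ at the leaves and $E_u^+=\bigotimes_cE_c$ at internal nodes. At an internal node $u$ other than the root, put $E_u=G_uE_u^+$, where $G_u$ has $N$ rows and i.i.d. $\mathcal N(0,1/N)$ entries. The sketch at level $m$ is $S_m=G_mE^+_{\rm root}$, where $G_m$ has $N/m$ rows and i.i.d. $\mathcal N(0,m/N)$ entries. All these Gaussian matrices are independent.

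For each inner $t$, draw tree sketches $(S_{t,m})$ on $T_t$ and $(\bar S_{t,m})$ on $\bar T_t$, with width $N$ and the levels of $t$. Write
$$M_{t,m}(A)=S_{t,m}A_{(t)}\bar S_{t,m}^\top\in\mathbb R^{(N/m)\times(N/m)} .$$
Let $\mathcal X_{t,m}$ be an ROP with $n_0$ measurements:
$$[\mathcal X_{t,m}(M)]_i=\beta_{tmi}^\top M\gamma_{tmi},\qquad\beta_{tmi},\gamma_{tmi}\sim\mathcal N(0,I_{N/m}).$$
Its adjoint is $\mathcal X_{t,m}^*(v)=\sum_iv_i\beta_{tmi}\gamma_{tmi}^\top$. Finally, let $S_o$ be a tree sketch on $T$ with width $n_0$ and the single level $1$. All draws are independent. The *multiscale ROP design* $\mathcal X$ consists of the blocks
$$A\mapsto\mathcal X_{t,m}(M_{t,m}(A))\qquad\text{and}\qquad A\mapsto\sqrt{n_0}\,S_oA .\tag{2.2}$$
Each measurement in a block $(t,m)$ is a rank-one projection of $A_{(t)}$.

Every tree sketch satisfies $\mathbb E S_m^\top S_m=I$. The design is therefore normalized like the Gaussian ensemble:
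$$\mathbb E[\mathcal X(A)]_i^2=\|A\|_F^2\qquad\text{for all }A\text{ and }i.\tag{2.3}$$
Since $D'\le(CL^2)^{\Delta+1}D$, its size $n$ satisfies
$$n/n_0\le CL\log(2Lr),\qquad n\le(CL)^{2\Delta+16}\,D\log(2r).\tag{2.4}$$

### 2.3. The estimator

If $y=0$, return $0$. Otherwise start from $A_0=0$ and set $h_i=2^{1-i}\|y\|_2/\sqrt{n_0}$. Iteration $i=0,\ldots,I-1$ uses $h=h_i$ and the residual $\tilde y=y-\mathcal X(A_i)$, whose blocks are $\tilde y_{t,m}$ and $\tilde y_o$.

**Step 1 (Subspaces).** Put $U_j=\mathbb R^{p_j}$ at the leaves. Visit the inner nodes from the leaves upward. At node $t$, do the following for each level $m$.

(a) Find $\hat M_m$ minimizing, up to an additive error $h$, the convex function
$$M\mapsto\frac{\|M\|_*}{\sqrt m}+\frac{16}{n_0}\|\tilde y_{t,m}-\mathcal X_{t,m}(M)\|_1 .\tag{2.5}$$

(b) Let $b$ be the least integer in $[0,m]$ with $\|(\hat M_m)_{-\max(b)}\|_F\le\kappa h$, or $b=m$ if there is none. Put $\tilde M_m=(\hat M_m)_{\max(b)}$.

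(c) Let $\phi$ clip each coordinate to $[-12\kappa h,12\kappa h]$, and put
$$Y_m=\frac1{n_0}\mathcal X_{t,m}^*\,\phi\big(\tilde y_{t,m}-\mathcal X_{t,m}(\tilde M_m)\big),\qquad F_m=\operatorname{col}\tilde M_m+\operatorname{col}\,(Y_m)_{\max(m)} .$$

Then set $U_t=\sum_mP_{U_t^+}S_{t,m}^\top F_m$. By construction $U_t\subset U_t^+$ and $\dim U_t\le4m_t\le8r_t/\eta^2$.

**Step 2 (Core).** Put $B=A_i+P_{U_o^+}S_o^\top\tilde y_o/\sqrt{n_0}$.

**Step 3 (Truncation).** Put $V_j=\mathbb R^{p_j}$ at the leaves and, moving upward, $V_t=\operatorname{col}\,(P_{V_t^+}B_{(t)})_{\max(r_t)}$. Set $A_{i+1}=P_{V_o^+}B\in\mathcal T(\mathbf r)$. This is a hierarchical singular value truncation [11].

The estimator $\hat A$ is the iterate among $A_0,\ldots,A_I$ that minimizes $\|y_o-\sqrt{n_0}S_oA_i\|_2$. It is returned as a network. The procedure uses the rank bounds $\mathbf r$, but not the noise level.

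### 2.4. Uniform and stable recovery

Write $\varepsilon=\sigma+\|z\|_2/\sqrt{n_0}$. The following proposition is the heart of the paper. It says that Step 1 captures nearly all of the current error.

**Proposition 2.1 (Principal subspaces).** *There is an event, depending only on $(\mathcal X,w)$ and of probability at least $1-e^{-D}$, on which the following holds. Let $H\in\mathcal T(2\mathbf r)$, $\sigma\ge0$, $z\in\mathbb R^n$ and $h>0$ satisfy $\|H\|_F\le h$ and $\varepsilon\le\eta^2h$. Then Step 1, applied to $\tilde y=\mathcal X(H)+\sigma w+z$, gives*
$$\|(P_{U_t^+}-P_{U_t})H_{(t)}\|_F\le300\kappa\eta h\qquad\text{for every inner node }t.$$

**Theorem 2.1.** *Let $\mathcal X$ be the multiscale ROP design, which has at most $(CL)^{2\Delta+16}D\log(2r)$ measurements. With probability at least $1-e^{-D}$, simultaneously for all $A\in\mathcal T(\mathbf r)$, $\sigma\ge0$, $z\in\mathbb R^n$ and $I\ge1$,*
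$$\|\hat A-A\|_F\le CL^2\Big(\sigma+\frac{\|z\|_2}{\sqrt{n_0}}\Big)+2^{2-I}\frac{\|y\|_2}{\sqrt{n_0}} .\tag{2.6}$$
*The design is stored in $n^{O(\Delta)}$ numbers, and on the same event $\hat A$ is computed in $I^{O(1)}n^{O(\Delta)}$ operations.*

Both $A$ and $z$ may be chosen after the design is seen. In the noiseless case the error tends to zero geometrically in $I$. For a fixed tree, (2.4) shows that the contribution of $z$ is $O(\sqrt{\log 2r}\,\|z\|_2/\sqrt n)$.

The first three rows of the table in Section 1 follow from the values of $D$ in Section 2.1. For the last row, note that all matricizations of a tensor of CP rank $r$ have rank at most $r$. The hierarchical Tucker design therefore applies, with $D\le2dpr$ when $r\le\sqrt p$. In that case the output is a network and not a CP decomposition.

## 3. Gaussian noise and approximately low-rank tensors

In this section $n_1$ denotes the size of the design (2.2). Given $n\ge n_1$ observations, we repeat the design $\lfloor n/n_1\rfloor$ times and apply the estimator to the averaged data $\bar y$.

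**Theorem 3.1 (Upper bound).** *Suppose that $n\ge n_1$, that the errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and that $I\ge\max\{1,\log_2(\sqrt n\|\bar y\|_2/\sigma)\}$. With probability at least $1-e^{-D}$, for all $A\in\mathcal T(\mathbf r)$,*
$$\|\hat A-A\|_F^2\le(CL)^{2\Delta+20}\,\frac{\sigma^2D\log(2r)}n .$$

Call $\mathbf r$ *attainable* if some tensor has $\operatorname{rank}A_{(t)}=r_t$ at every inner node.

**Theorem 3.2 (Lower bound).** *Let $\mathbf r$ be attainable. For any nonadaptive random design of size $n$ satisfying (2.3), and i.i.d. $\mathcal N(0,\sigma^2)$ errors,*
$$\inf_{\hat A}\sup_{A\in\mathcal T(\mathbf r)}\mathbb P\Big(\|\hat A-A\|_F^2\ge\frac{\sigma^2D}{54Ln}\Big)\ge\frac38 .$$
*Moreover, no linear map with $n<D/L$ is injective on $\mathcal T(\mathbf r)$.*

Thus, for a fixed tree and attainable ranks, both the sample size and the squared error are optimal up to a factor $O(\log 2r)$. Theorem 3.1 places no lower bound on the singular values of $A$.

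**Remark 3.1.** Let $A$ be any fixed tensor, and let $A'$ be a nearest point of $\mathcal T(\mathbf r)$. Apply Theorem 2.1 to $A'$, with $\mathcal X(A-A')$ added to $z$. By (2.3), (2.4) and Markov's inequality, (2.6) holds for $A$ with probability at least $1-e^{-D}-\alpha$, after adding the term
$$CL^{5/2}\sqrt{\log(2Lr)/\alpha}\;\|A-A'\|_F .$$
Unlike Theorem 2.1, this statement is not uniform in $A$.

## 4. Discussions

The gap between statistical and computational sample sizes in tensor recovery depends on the design. Our results show that a suitable nonadaptive design removes it, up to $\log 2r$ for a fixed tree, even when uniformity and stability are required. They do not bear on the conjectured hardness of the Gaussian ensemble or of tensor completion.

Several ingredients have earlier sources. Tree-structured sketches were developed in [1, 15] for inputs fixed in advance. Bahmani and Romberg [3] composed two measurement maps to avoid a computational gap for sparse low-rank matrices. Sketches at dyadic scales, each allowed to miss part of the signal, are used for uniform sparse recovery in [10]. Lemma 5.4 is a metric relative of lossy rank condensers [7]; robust subspace designs are studied in [2]. Step 1(a) rests on the restricted uniform boundedness theorem of [4]. A bounded nonlinearity was applied to ROP residuals in [9], and covering numbers of polynomial images were studied in [25]. What is new here is the combination of widths $N/m$ with ranks $m$, and the uniform control of all errors by one weighted rank.

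Three limitations remain. We do not know whether the factor $\log 2r$ can be removed. The measurements are not products of $d$ vectors, and it would be useful to have the same result for such designs. Finally, the constants and the powers of $L$ are large, and we make no claim about numerical performance.

## 5. Proofs

We first collect some tools. We then prove one uniform statement about the sketches and one about the rank-one projections. The rest of the argument is deterministic.

### 5.1. Technical tools

Let $X=(X_m)$ be a sequence of matrices indexed by $m=1,2,4,\ldots,m_*$. Its *excess* at height $\tau\ge0$ is
$$\mathcal E_\tau(X)=\sum_m\frac1m\,\#\{i:s_i(X_m)>\tau/\sqrt m\}.$$
In particular, $\mathcal E_0(X)=\sum_m\operatorname{rank}(X_m)/m$. A single matrix is regarded as a constant sequence.

**Lemma 5.1.**

(a) $\mathcal E_{\tau+\tau'}(X+X')\le\mathcal E_\tau(X)+\mathcal E_{\tau'}(X')$.

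(b) *If $s_i(X'_m)\le a\,s_i(X_m)$ for all $i$ and $m$, then $\mathcal E_{a\tau}(X')\le\mathcal E_\tau(X)$.*

(c) *For a matrix $B$ and $\tau>0$, $\mathcal E_\tau(B)\le2\|B\|_F^2/\tau^2$. If $\|B\|\le\tau$, then also*
$$\|B\|_F^2\le\tau^2\big(2\mathcal E_\tau(B)+\operatorname{rank}(B)/m_*\big).$$

*Proof.* Part (a) is Weyl's inequality, and (b) is immediate. A singular value $x$ contributes $\sum_{m>\tau^2/x^2}1/m\le2x^2/\tau^2$ to $\mathcal E_\tau(B)$. If $\tau/\sqrt{m_*}<x\le\tau$, the least level $m$ with $x>\tau/\sqrt m$ is at least $2$ and satisfies $x^2\le2\tau^2/m$. The remaining singular values have $x^2\le\tau^2/m_*$. ∎

**Lemma 5.2.** *For every nested family $(Z_t)$ and every tensor $H$,*
$$\|H-P_{Z_o^+}H\|_F^2\le\sum_{t\text{ inner}}\|(P_{Z_t^+}-P_{Z_t})H_{(t)}\|_F^2 .$$

*Proof.* Put $e_t=\|(I-P_{Z_t})H_{(t)}\|_F^2$, which vanishes at the leaves. The projections $P_{Z_c}$ act on disjoint groups of modes, so $I-P_{Z_t^+}\preceq\sum_c(I-P_{Z_c})$. Hence the left side is at most the sum of $e_c$ over the children of the root. Likewise $e_t\le\sum_ce_c+\|(P_{Z_t^+}-P_{Z_t})H_{(t)}\|_F^2$ at inner nodes. Iterate down the tree. ∎

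**Lemma 5.3.** *Let $f$ be a polynomial map of degree at most $L$ from $\mathbb R^q$ to a Euclidean space, and put $v=q\log(2L)$.*

(a) *For $0<\epsilon\le1$, the set $\{f(\theta)/\|f(\theta)\|_2:f(\theta)\ne0\}$ has an $\epsilon$-net of size at most $(C/\epsilon)^{Cv}$.*

(b) *Let $\phi$ be nondecreasing with $|\phi|\le1$. For fixed vectors $x_i$, fixed numbers $a_i$ and independent random signs $\epsilon_i$,*
$$\mathbb E\sup_\theta\Big|\sum_i\epsilon_ia_i\phi(\langle f(\theta),x_i\rangle)\Big|\le C\sqrt v\,\|a\|_2 .$$

*Proof.* By Warren's theorem [22], $M\ge q$ polynomials of degree at most $L$ in $q$ variables have at most $(CLM/q)^q$ sign patterns. So the functions $x\mapsto\langle f(\theta),x\rangle$ form a VC-subgraph class of dimension at most $Cv$, and so do their compositions with $\phi$. By [21, Theorem 2.6.7], the latter class has $\epsilon$-covering numbers at most $(C/\epsilon)^{Cv}$ in $L_2(\mu)$, for every probability measure $\mu$.

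For (a), take $\phi=\operatorname{sign}$ and $\mu$ standard Gaussian. The squared $L_2(\mu)$ distance between the functions given by two unit vectors is $4/\pi$ times their angle, which is at least their Euclidean distance. For (b), apply Dudley's entropy bound with $\mu=\sum_ia_i^2\delta_{x_i}/\|a\|_2^2$. ∎

We also use the following published results.

**(T1)** [4, Theorem 2.2]. Fix an integer $k\ge2$. A standard Gaussian ROP $\mathcal R$ on $q\times q$ matrices with $n_0\ge C_kmq$ measurements satisfies, with probability at least $1-e^{-c_kn_0}$,
$$\tfrac14\|X\|_F\le\|\mathcal R(X)\|_1/n_0\le2\|X\|_F\qquad\text{whenever }\operatorname{rank}X\le km .$$

**(T2)** Bernstein's inequality for norms [23]. Let $\xi_i$ be independent random elements of a norm separable space whose norms have sub-exponential ($\psi_1$) norms at most $\alpha_i$. With probability at least $1-e^{-u}$,
$$\Big\|\sum\xi_i\Big\|\le\mathbb E\Big\|\sum\xi_i\Big\|+C\Big(\sqrt{u\textstyle\sum\alpha_i^2}+u\max\alpha_i\Big).$$
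By approximation with finite index sets, this applies to suprema of processes that are continuous in a Euclidean parameter. For independent standard Gaussian $\beta,\gamma$, the variable $\beta^\top X\gamma$ has variance $\|X\|_F^2$ and $\psi_1$ norm at most $C\|X\|_F$.

**(T3)** [6]. The singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$. Also, a standard Gaussian vector lies within $\sqrt{2u}$ of a given closed set of measure at least $1/2$ with probability at least $1-e^{-u}$.

**(T4)** [5, Lemma 3.1]. The $q\times q$ matrices of rank at most $b$ and unit Frobenius norm have a $1/4$-net $\mathcal N$ of size at most $e^{Cbq}$. Splitting a matrix of rank $2b$ into two orthogonal parts then gives $\|X_{\max(b)}\|_F\le2\max_{W\in\mathcal N}\langle X,W\rangle$ for all $X$.

### 5.2. The sketches are isometries up to a small weighted rank

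**Lemma 5.4.** *Let $\Lambda\ge3$ and $0<\delta\le1/2$. Let $\mathcal W$ be a set of $q\times v$ matrices of spectral norm at most $2$. Assume that for each $\epsilon\le1$ it contains an $\epsilon$-net, in spectral norm, of size at most $(\Lambda/\epsilon)^{D'}$. For $m=1,2,4,\ldots,m_*$, let $G_m$ be independent $(N/m)\times q$ matrices with i.i.d. $\mathcal N(0,m/N)$ entries. Suppose that*
$$vm_*\le D',\qquad N\ge C\delta^{-4}D'\log(\Lambda/\delta).$$
*Then, with probability at least $1-\Lambda^{-D'}$, every $W\in\mathcal W$ admits decompositions*
$$G_mW=O_m+J_m,\qquad\|O_m^\top O_m-W^\top W\|\le\delta,\qquad\mathcal E_0(J)\le\delta^2 .$$
*In particular, $J_1=0$.*

*Proof.* Put $\theta=\delta/100$. For a sequence $F=(F_m)$, define the norm $|F|=(\sum_m\|F_m\|_F^2/m)^{1/2}$.

First fix a $q\times v$ matrix $X$, and let $U$ be an orthonormal basis of $\operatorname{col}X$. Consider the event that, for all $m$, all singular values of $G_mU$ lie in $[1-\theta,1+\theta]$. Since $N/m\ge C\delta^{-4}v$, (T3) bounds its failure probability by $\sum_m2\exp(-\theta^2N/(8m))\le1/2$.

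Apply the second part of (T3) jointly to the standard Gaussian matrices $\sqrt{N/m}\,G_mU$, and multiply on the right by $U^\top X$. With probability at least $1-e^{-u}$ we obtain $G_mX=O_m+F_m$ with
$$\|O_m^\top O_m-X^\top X\|\le3\theta\|X\|^2,\qquad\|O_m\|\le2\|X\|,\qquad|F|\le\|X\|\sqrt{2u/N}.\tag{5.1}$$

Now take nets of $\mathcal W$ at the scales $\theta2^{-l}$, $l\ge0$. Each $W\in\mathcal W$ can be written as
$$W=W^0+\sum_{l\ge1}(W^l-W^{l-1}),$$
where $W^l$ lies in the $l$th net, $\|W-W^0\|\le\theta$ and $\|W^l-W^{l-1}\|\le3\theta2^{-l}$. There are at most $(2^l\Lambda/\theta)^{2D'}$ possible terms of index $l$. Apply (5.1) to each of them with $u=3D'\log(2^l\Lambda/\theta)$. The total failure probability is at most $\Lambda^{-D'}$.

Summing the decompositions gives $G_mW=O_m^0+O'_m+F_m$, where
$$\|O_m^{0\top}O_m^0-W^{0\top}W^0\|\le12\theta,\qquad\|O_m^0\|\le4,\qquad\|O_m'\|\le6\theta,$$
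and $|F|\le C\sqrt{D'\log(\Lambda/\theta)/N}\le\theta^2$. Let $J_m$ be the part of $F_m$ with singular values above $\theta$. Then $\mathcal E_0(J)\le|F|^2/\theta^2\le\theta^2$. The matrix $O_m=G_mW-J_m$ is within $7\theta$ of $O_m^0$, so
$$\|O_m^\top O_m-W^\top W\|\le56\theta+49\theta^2+12\theta+4\theta\le\delta .$$
Finally, $\operatorname{rank}J_1\le\delta^2<1$. ∎

**Lemma 5.5.** *Let $(S_m)$ be one of the tree sketches of Section 2.2. With probability at least $1-L(5L)^{-D'}$, the following holds for every $\mathbf k$-nested family $(Z_u)$ on its tree. If $P$ is the projection onto $Z^+_{\rm root}$, then*
$$S_mP=O_m+J_m,\qquad O_m=O_mP,\qquad\|O_m^\top O_m-P\|\le\eta,\qquad\mathcal E_0(J)\le\eta^2 .\tag{5.2}$$
*In particular, $J_1=0$.*

*Proof.* Put $\delta=\eta/(2L)$, so that $(1+\delta)^L-1\le\eta$. Let $L_u$ be the number of internal nodes in the subtree of $u$. We show by induction that, for $u$ below the root and all $\mathbf k$-nested families,
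$$\|P_{Z_u}(E_u^\top E_u-I)P_{Z_u}\|\le(1+\delta)^{L_u}-1 .\tag{5.3}$$
This is trivial at the leaves. Let $u$ be any internal node, and condition on Gaussian matrices below $u$ for which (5.3) holds at its children. Taking tensor products gives
$$\|P_{Z_u^+}(E_u^{+\top}E_u^+-I)P_{Z_u^+}\|\le(1+\delta)^{L_u-1}-1 .\tag{5.4}$$

Let $\mathcal W$ consist of the matrices $E_u^+\bigotimes_cW_c$, where the $W_c$ are networks (2.1) with ranks $\mathbf k$ and cores of spectral norm at most one. The column spaces in a network form a nested family. So by (5.4), every element of $\mathcal W$ has norm at most $2$. By multilinearity, changing one core by $\epsilon$ in spectral norm changes the element by at most $2\epsilon$. Nets of mesh $\epsilon/(2L)$ for the cores therefore give an $\epsilon$-net of $\mathcal W$ of size at most $(5L/\epsilon)^{D'}$.

The elements of $\mathcal W$ have $v=\prod_ck_c$ columns. Below the root we use only the level $1$, and at the root the largest level is at most $k_u$. In both cases $vm_*\le D'$. Our choice of $N$ allows Lemma 5.4 to be applied with $\Lambda=5L$.

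Given a nested family, choose each network matrix to be an orthonormal basis of the corresponding subspace, padded with zero columns. The cores then have norm at most one, and $U=\bigotimes_cW_c$ satisfies $UU^\top=P_{Z_u^+}$. Multiply the decomposition of $G_mE_u^+U$ on the right by $U^\top$ and use (5.4). The resulting error in the Gram matrix is at most $(1+\delta)^{L_u-1}-1+\delta\le(1+\delta)^{L_u}-1$. Below the root this proves (5.3), because $J_1=0$. At the root it proves (5.2). Each internal node adds at most $(5L)^{-D'}$ to the failure probability. ∎

### 5.3. Uniform properties of the rank-one projections

Fix an inner node $t$, omit it from the notation, and condition on the sketches. Let $w_m$ be the block of $w$ at level $m$. In this subsection $\phi$ clips to $[-12\kappa,12\kappa]$.

**Lemma 5.6.** *There is a universal constant $C_0$, not depending on $\kappa$, such that the following hold with probability at least $1-e^{-N}$.*

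(a) *For every level $m$ and every matrix $X$,*
$$4\|X\|_F\le16\|\mathcal X_m(X)\|_1/n_0+\|X\|_*/\sqrt m .$$

(b) *For every level $m$ and every $X=M_m(H)-R$ with $H\in\mathcal T(2\mathbf r)$ and $\operatorname{rank}R\le m$,*
$$\|\mathcal X_m(X)\|_1/n_0\le C_0\|X\|_F .$$

(c) *Let $X_m=M_m(H)-R_m$, where $H\in\mathcal T(2\mathbf r)$, $\mathcal E_0(R)\le1$ and $\max_m\|X_m\|_F\le3\kappa$. Let $0\le\sigma\le1$ and $\sum_m\|z_m\|_2^2\le\eta^4n_0$. For all such choices,*
$$\frac1{n_0}\mathcal X_m^*\phi\big(\mathcal X_m(X_m)+\sigma w_m+z_m\big)=X_m\Gamma_m+\Xi_m,$$
*where $\frac12I\preceq\Gamma_m\preceq I$ and $\mathcal E_1(\Xi)\le8\eta^2$.*

*Proof.* (a) Apply (T1) with $q=N/m$ and $k=36^2$. Split $X=X^0+X^1+\cdots$ into consecutive groups of $km$ singular values. Then $\sum_{l\ge1}\|X^l\|_F\le\|X\|_*/\sqrt{km}$, and
$$\tfrac14\|X^0\|_F\le\|\mathcal X_m(X)\|_1/n_0+2\sum_{l\ge1}\|X^l\|_F .$$
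Hence $\|X\|_F\le4\|\mathcal X_m(X)\|_1/n_0+9\|X\|_*/(36\sqrt m)$.

(b) The matrices in question are the image of a polynomial map of degree at most $L$ in at most $D'+2N\le3N$ variables. By Lemma 5.3(a), their normalizations have $2^{-l}$-nets of size at most $e^{(l+1)n_0/4}$ once $C_2$ is large. For a fixed matrix $X$, (T2) gives
$$\|\mathcal X_m(X)\|_1/n_0\le C(l+1)\|X\|_F$$
with probability at least $1-e^{-(l+1)n_0}$. Apply this to the points of the net with $l=0$, and to the differences between points of the nets $l$ and $l-1$. The total failure probability is at most $2e^{-n_0/2}$. Expanding a normalized matrix along the nets proves (b), since $\sum_l(l+1)2^{-l}<\infty$.

(c) *The mean.* For independent standard Gaussian $\beta,\gamma,g$, put $\zeta=\beta^\top X_m\gamma+\sigma g$. Gaussian integration by parts in $\beta$ gives
$$\mathbb E[\phi(\zeta)\beta\gamma^\top]=X_m\Gamma_m,\qquad\Gamma_m=\mathbb E[\mathbf 1\{|\zeta|\le12\kappa\}\gamma\gamma^\top]\preceq I .$$
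By Chebyshev's inequality, $\mathbb P(|\zeta|>12\kappa)\le10/144<1/12$. For a unit vector $x$, the Cauchy–Schwarz inequality then gives $x^\top(I-\Gamma_m)x\le\sqrt{3/12}=1/2$. We define $\Xi_m$ by the identity in (c).

*The fluctuation.* We bound all levels together. Fix sequences of nonnegative integers $(j_m)$ and $(b_m)$ with
$$\sum_mj_m/m\le1,\qquad\sum_mb_m/m\le2 .$$
There are at most $\prod_m(m+1)(2m+1)\le e^{6m_t}\le e^N$ such pairs. Also fix $W_m$ in the net (T4) for rank $b_m$, with $W_m=0$ if $b_m=0$. There are at most $\exp(C\sum_mb_mN/m)\le e^{CN}$ choices of $(W_m)$. Put
$$a_{mi}=\sqrt{b_m/m}\;\beta_{mi}^\top W_m\gamma_{mi},\qquad\zeta_{mi}=\beta_{mi}^\top X_m\gamma_{mi}+\sigma w_{mi}.$$
Then $\sum_{m,i}\mathbb Ea_{mi}^2\le2n_0$. The $\psi_1$ norms of the $a_{mi}$ are at most $C$, and their squares sum to at most $Cn_0$. Consider
$$Z=\sup\Big|\sum_{m,i}\big(a_{mi}\phi(\zeta_{mi})-\mathbb E\,a_{mi}\phi(\zeta_{mi})\big)\Big|,$$
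where the supremum is over $H$, $\sigma$ and all $R_m$ with $\operatorname{rank}R_m\le j_m$.

The whole tuple $((X_m)_m,\sigma)$ is a polynomial of degree at most $L$ in at most
$$D'+2\sum_mj_mN/m+1\le4N$$
variables. This count does not grow with the number of levels. Each $\zeta_{mi}$ is a linear functional of the tuple. Symmetrization and Lemma 5.3(b) therefore give $\mathbb EZ\le C\kappa\sqrt{n_0N\log(2L)}$. Each summand has supremum norm at most $12\kappa(|a_{mi}|+\mathbb E|a_{mi}|)$. By (T2), with probability at least $1-e^{-u}$,
$$Z\le C\kappa\big(\sqrt{n_0N\log(2L)}+\sqrt{n_0u}+u\big).\tag{5.5}$$

To handle the perturbation $z$, use the pointwise bound
$$|a|\,|\phi(\zeta+z)-\phi(\zeta)|\le|a|\min\{|z|,24\kappa\}\le z^2/\eta^2+\min\{\eta^2a^2,24\kappa|a|\}.$$
The first terms sum to at most $\eta^2n_0$. The second terms involve neither $z$ nor $X_m$. By (T2), with probability at least $1-e^{-u}$ their sum is at most
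$$2\eta^2n_0+C\kappa(\sqrt{n_0u}+u).\tag{5.6}$$

Take $u$ to be a large multiple of $N$, and take a union bound over $(j_m)$, $(b_m)$ and $(W_m)$. If $C_2$ is large, (5.5) and (5.6) give $\sum_m\sqrt{b_m/m}\,\langle\Xi_m,W_m\rangle\le4\eta^2$. By (T4),
$$\sum_m\sqrt{b_m/m}\;\|(\Xi_m)_{\max(b_m)}\|_F\le8\eta^2\qquad\text{whenever }\sum_mb_m/m\le2 .\tag{5.7}$$

Let $b_m^*$ be the number of singular values of $\Xi_m$ above $1/\sqrt m$. If $b_m\le b_m^*$ for all $m$, the left side of (5.7) is at least $\sum_mb_m/m$. If $\sum_mb_m^*/m$ exceeded $2$, we could lower the counts one unit at a time until this sum lay in $(1,2]$, contradicting $8\eta^2<1$. So (5.7) applies to $(b_m^*)$, and it gives $\mathcal E_1(\Xi)\le8\eta^2$.

There are at most $N$ levels, so the failure probabilities in (a)–(c) total at most $e^{-N}$ for large $C_2$. ∎

### 5.4. Proof of Proposition 2.1

Set $\kappa=32C_0+49$. We work on the event on which:

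1. Lemma 5.5 holds for all $2L-1$ sketches;
2. Lemma 5.6 holds at all inner nodes;
3. every block of $w$ has Euclidean norm at most $2\sqrt{n_0}$;
4. all Gaussian entries of the design are at most $n$ in absolute value.

The last condition is used only for the running time. Since $D'\ge10D\ge10L$ and $n\ge D'\ge2^{\Delta_0}$, where $\Delta_0$ is the largest number of children, a union bound shows that this event has probability at least $1-e^{-D}$.

By homogeneity we may take $h=1$. Fix an inner node $t$, omit it from the sketches and projections, and put
$$B=H_{(t)},\qquad M_m=S_mB\bar S_m^\top,\qquad Q=P_{U_t^+}-P_{U_t}.$$
Thus $Q$ is an orthogonal projection, $\|B\|_F\le1$ and $\operatorname{rank}B\le2r_t$.

*The effect of the sketches.* The spaces $Z_u=U_u+\operatorname{col}H_{(u)}$, for $u$ below $t$, form a $\mathbf k$-nested family on $T_t$. The projection $P$ onto $Z_t^+$ satisfies $PB=B$ and $QP=Q$. Each edge of $\bar T_t$ defines the same bipartition of the modes as it does in $T$. Hence the column spaces of the matricizations of $H$ along $\bar T_t$, with full spaces at the leaves, are also $\mathbf k$-nested. The corresponding projection $\bar P$ satisfies $B\bar P=B$.

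Write $S_mP=O_m+J_m$ and $\bar S_m\bar P=\bar O_m+\bar J_m$ as in (5.2). Then
$$M_m=O_mB\bar O_m^\top+R_m,\qquad R_m=J_mB\bar S_m^\top+O_mB\bar J_m^\top .\tag{5.8}$$
It follows that $\mathcal E_0(R)\le2\eta^2$ and $\|M_m-R_m\|_F\le2$. In particular, $\operatorname{rank}R_m\le m$. No bound on the norm of $R_m$ is needed.

*Removing the inflated directions.* By Lemma 5.6(b) and the assumption on the noise,
$$e:=\|\tilde y_m-\mathcal X_m(R_m)\|_1/n_0\le2C_0+3 .$$
Let $X=\hat M_m-R_m$. Mirsky's inequality gives
$$\|\hat M_m\|_*\ge\sum_i|s_i(R_m)-s_i(X)|\ge\|R_m\|_*+\|X\|_*-2\sqrt m\|X\|_F .$$
Comparing the values of (2.5) at $\hat M_m$ and at $R_m$, we get
$$\|X\|_*/\sqrt m+16\|\mathcal X_m(X)\|_1/n_0\le2\|X\|_F+32e+1 .$$
By Lemma 5.6(a), the left side is at least $4\|X\|_F$. Hence $\|\hat M_m-R_m\|_F\le16e+\frac12\le\kappa$. The Eckart–Young theorem and the rule in Step 1(b) now give
$$\operatorname{rank}\tilde M_m\le\operatorname{rank}R_m,\qquad\|M_m-\tilde M_m\|_F\le2+2\kappa\le3\kappa .$$

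*The subspaces $F_m$.* We may therefore apply Lemma 5.6(c) to $X_m=M_m-\tilde M_m$. It gives $Y_m=X_m\Gamma_m+\Xi_m$ with $\mathcal E_1(\Xi)\le8\eta^2$. At most $8\eta^2m\le m/2$ singular values of $\Xi_m$ exceed $1/\sqrt m$. By Weyl's inequality,
$$s_{m+1}(Y_m)\le s_{\lfloor m/2\rfloor+1}(\Xi_m)+s_{\lceil m/2\rceil+1}(X_m\Gamma_m)\le\frac{1+3\sqrt2\kappa}{\sqrt m}\le\frac{5\kappa}{\sqrt m}.$$
Let $\Pi_m=I-P_{F_m}$. Then $\|\Pi_mY_m\|\le5\kappa/\sqrt m$ and $\Pi_m\tilde M_m=0$, so
$$\Pi_mM_m=(\Pi_mY_m-\Pi_m\Xi_m)\Gamma_m^{-1}.$$
Since $\|\Gamma_m^{-1}\|\le2$, Lemma 5.1 gives
$$\mathcal E_{12\kappa}(\Pi M)\le8\eta^2 .\tag{5.9}$$

*Returning to the original space.* By the definition of $U_t$, the matrix $QS_m^\top=Q(O_m+J_m)^\top$ vanishes on $F_m$. Thus $Q(O_m+J_m)^\top(I-\Pi_m)M_m=0$. Substituting (5.8) and rearranging,
$$QB\bar O_m^\top=QO_m^\top\Pi_mM_m-QJ_m^\top(I-\Pi_m)M_m-QO_m^\top R_m-Q(O_m^\top O_m-P)B\bar O_m^\top .$$
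We bound the excess of the four sequences on the right.

- The first has $\mathcal E_{24\kappa}\le8\eta^2$, by (5.9) and $\|O_m\|\le2$.
- The second has $\mathcal E_0\le\eta^2$.
- The third has $\mathcal E_0\le2\eta^2$.
- The singular values of the fourth are at most $2\eta s_i(B)$, so it has $\mathcal E_2\le\mathcal E_1(\eta B)\le2\eta^2$.

Lemma 5.1(a) gives $\mathcal E_{25\kappa}(QB\bar O^\top)\le13\eta^2$. Since $B=B\bar P$ and $\|\bar O_m^\top\bar O_m-\bar P\|\le\eta$, we have $s_i(QB)\le2s_i(QB\bar O_m^\top)$. Therefore $\mathcal E_{50\kappa}(QB)\le13\eta^2$.

Finally, $\|QB\|\le1$ and $\operatorname{rank}(QB)/m_t\le2\eta^2$. By Lemma 5.1(c),
$$\|QB\|_F^2\le(50\kappa)^2(26\eta^2+2\eta^2)\le(300\kappa\eta)^2 .\qquad∎$$

### 5.5. Proof of Theorem 2.1

We work on the same event. The noise in the root block has Euclidean norm at most $2\varepsilon\sqrt{n_0}$.

*One iteration.* Suppose that $H=A-A_i$ satisfies $\|H\|_F\le h=h_i$, and that $\varepsilon\le\eta^2h$. Proposition 2.1 and Lemma 5.2 give
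$$\|H-P_{U_o^+}H\|_F\le300\kappa\eta\sqrt L\,h .$$
Apply Lemma 5.5 to $S_o$ and the family $U_u+\operatorname{col}H_{(u)}$. Since $J_1=0$, we get $\|P_{U_o^+}(S_o^\top S_o-I)H\|_F\le\eta h$ and $\|P_{U_o^+}S_o^\top\|\le2$. The tensor $B$ of Step 2 therefore satisfies
$$\|B-A\|_F\le300\kappa\eta\sqrt L\,h+\eta h+4\varepsilon\le301\kappa\eta\sqrt L\,h .$$

In Step 3, $P_{V_t^+}A_{(t)}$ has rank at most $r_t$. So $\|(P_{V_t^+}-P_{V_t})B_{(t)}\|_F\le\|B-A\|_F$ by the Eckart–Young theorem. Lemma 5.2 then yields
$$\|A_{i+1}-A\|_F\le(1+\sqrt L)\|B-A\|_F\le602\kappa\eta Lh\le h/2=h_{i+1}.\tag{5.10}$$

*Initialization and selection.* Lemma 5.5 also gives
$$\tfrac34\|H\|_F\le\|S_oH\|_2\le\tfrac54\|H\|_F\qquad\text{for all }H\in\mathcal T(2\mathbf r).\tag{5.11}$$
Thus $h_0\ge\frac32\|A\|_F-4\varepsilon$. If $\|A\|_F>h_0$, it follows that $\|A_0-A\|_F<8\varepsilon$. Otherwise (5.10) applies repeatedly, until $h_i<\varepsilon/\eta^2$ or $i=I$. In both cases
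$$\min_i\|A_i-A\|_F\le\varepsilon/\eta^2+h_I .$$
By (5.11) and the selection rule, $\frac34\|\hat A-A\|_F-2\varepsilon\le\frac54\min_i\|A_i-A\|_F+2\varepsilon$. Hence $\|\hat A-A\|_F\le2\min_i\|A_i-A\|_F+6\varepsilon$, which proves (2.6). If $y=0$, (5.11) gives $\|A\|_F\le3\varepsilon$ directly.

*Storage and time.* Each Gaussian matrix in a sketch has at most $n_0$ rows and $n_0^\Delta$ columns. This gives the storage bound.

All tensors and subspace bases are kept as networks with ranks at most $\mathbf k$. The matricization of a network factors as $W_t\bar W_t^\top$, with networks on $T_t$ and $\bar T_t$. Sketches and inner products of networks obey the recursions
$$E_uW_u=G_u\Big(\bigotimes_cE_cW_c\Big)K_u,\qquad W_u'^\top W_u=K_u'^\top\Big(\bigotimes_cW_c'^\top W_c\Big)K_u .$$
The residuals, the projections and the truncations can thus be computed in network coordinates with $n^{O(\Delta)}$ operations per iteration.

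Problem (2.5) has at most $n^2$ variables, and its minimizers satisfy $\|M\|_*\le16\sqrt m\,\|\tilde y_{t,m}\|_1/n_0$. Steps 2 and 3 give $\|A_{i+1}\|_F\le5\|A_i\|_F+h_0$ for every $i$. Together with the bound on the Gaussian entries, this shows that the logarithm of the ratio between the range of the objective on that ball and the tolerance $h_i$ is polynomial in $n$ and $I$. The ellipsoid method therefore solves (2.5) within the stated time. ∎

### 5.6. Proofs of Theorems 3.1 and 3.2

Averaging reduces the noise variance to $\sigma^2/\lfloor n/n_1\rfloor\le2\sigma^2n_1/n$. By the choice of $I$, the last term of (2.6) is at most $4\sigma/\sqrt n$. Hence $\|\hat A-A\|_F^2\le CL^4\sigma^2n_1/n$, and (2.4) proves Theorem 3.1.

For the lower bound we restrict to a linear submodel, as in [4, Theorem 2.4]. Take a tensor that attains $\mathbf r$, and represent it as a network. Some core $K_t$ has $q\ge D/L$ entries. Keep the other cores fixed. Then
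$$A_{(t)}=\Big(\bigotimes_cW_c\Big)K_t\bar W_t^\top,$$
with $\bar W_o=1$, and both outer factors have full column rank. Varying $K_t$ thus gives a $q$-dimensional linear subspace of $\mathcal T(\mathbf r)$. This proves the statement on injectivity.

Put the prior $\mathcal N(0,\sigma^2I/n)$ on this subspace, and let $\Sigma$ be the $q\times q$ Gram matrix of the design restricted to it. The posterior is Gaussian with covariance $\sigma^2(nI+\Sigma)^{-1}$. By (2.3), $\mathbb E\operatorname{tr}\Sigma=nq$, so $\operatorname{tr}\Sigma\le4nq$ with probability at least $3/4$. On that event at least $q/2$ eigenvalues of $\Sigma$ are at most $8n$, and the posterior variances in those directions are at least $\sigma^2/(9n)$.

The median of $\chi_j^2$ is at least $j/3$. By Anderson's inequality, every estimator then has squared error at least $\sigma^2q/(54n)$ with posterior probability at least $1/2$. Averaging over the design and the data, and bounding the prior average by the supremum, completes the proof. ∎

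## References

[1] Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P. and Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. In *Proc. SODA*.

[2] Apers, S., Edenhofer, R., Mathieu-Bloise, B. and Mukhopadhyay, P. (2026). Robust subspace designs and the power of a unique small quantum witness. arXiv:2610.06302.

[3] Bahmani, S. and Romberg, J. (2016). Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements. *Inf. Inference* **5**.

[4] Cai, T. T. and Zhang, A. (2015). ROP: Matrix recovery via rank-one projections. *Ann. Statist.* **43** 102–138.

[5] Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* **57** 2342–2359.

[6] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **I**. North-Holland.

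[7] Forbes, M. A. and Guruswami, V. (2015). Dimension expanders via rank condensers. In *Proc. APPROX/RANDOM*.

[8] Forbes, M. A. and Shpilka, A. (2012). On identity testing of tensors, low-rank recovery and compressed sensing. In *Proc. STOC*. arXiv:1111.0663.

[9] Foucart, S. and Subramanian, S. (2019). Iterative hard thresholding for low-rank recovery from rank-one projections. *Linear Algebra Appl.* **572**.

[10] Gilbert, A. C., Strauss, M. J., Tropp, J. A. and Vershynin, R. (2007). One sketch for all: Fast algorithms for compressed sensing. In *Proc. STOC*.

[11] Grasedyck, L. (2010). Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.* **31**.

[12] Han, R., Willett, R. and Zhang, A. R. (2022). An optimal statistical and computational framework for generalized tensor estimation. *Ann. Statist.* **50**.

[13] Kressner, D., Vandereycken, B. and Voorhaar, R. (2023). Streaming tensor train approximation. *SIAM J. Sci. Comput.* **45**.

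[14] Luo, Y. and Zhang, A. R. (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *Ann. Statist.* **52**.

[15] Ma, L. and Solomonik, E. (2022). Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. In *Proc. NeurIPS*.

[16] Mu, C., Huang, B., Wright, J. and Goldfarb, D. (2014). Square deal: Lower bounds and improved relaxations for tensor recovery. In *Proc. ICML*.

[17] Oseledets, I. V. (2011). Tensor-train decomposition. *SIAM J. Sci. Comput.* **33**.

[18] Rauhut, H., Schneider, R. and Stojanac, Ž. (2017). Low rank tensor recovery via iterative hard thresholding. *Linear Algebra Appl.* **523**.

[19] Shah, P., Rao, N. and Tang, G. (2015). Optimal low-rank tensor recovery from separable measurements: Four contractions suffice. arXiv:1505.04085.

[20] Sun, Y., Guo, Y., Luo, C., Tropp, J. and Udell, M. (2020). Low-rank Tucker approximation of a tensor from streaming data. *SIAM J. Math. Data Sci.* **2**.

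[21] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[22] Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133**.

[23] Yurinskii, V. V. (1976). Exponential inequalities for sums of random vectors. *J. Multivariate Anal.* **6**.

[24] Zhang, A. (2019). Cross: Efficient low-rank tensor completion. *Ann. Statist.* **47**.

[25] Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.

[26] Zhou, H., Li, L. and Zhu, H. (2013). Tensor regression with applications in neuroimaging data analysis. *J. Amer. Statist. Assoc.* **108**.
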